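# A short proof of the phase transition for the Stochastic Block Model with more than $\sqrt n$ communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chin, Mossel, Sohn and Wein proposed a threshold for efficient recovery in the Stochastic Block Model with $n$ nodes and $K\ge\sqrt n$ communities. Carpentier, Giraud and Verzelen proved that low-degree polynomials fail below it at every density, by constructing an almost orthonormal basis of invariant polynomials. This note gives short, self-contained proofs on both sides of the threshold.

1. We prove their low-degree lower bound in about one page, with the same conclusion under weaker assumptions. The proof solves a triangular system whose entries lie in $[0,1]$, and then applies the Cauchy–Schwarz inequality.
2. As a complement, we obtain their matching recovery result by testing whether one fixed motif is present in the graph.

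## 1 Introduction

In the Stochastic Block Model (SBM), each of $n$ nodes receives one of $K$ hidden labels. Two nodes are linked with probability $p$ when their labels agree, and with probability $q<p$ otherwise. How large must $\lambda=p-q$ be for the communities to be recoverable in polynomial time?

For fixed $K$ and sparse graphs, Decelle et al. [5] predicted that the answer is the Kesten–Stigum (KS) threshold $n\lambda^2=K\lambda+K^2q$. Evidence for the hardness side comes from the failure of low-degree polynomials, which was proved up to this threshold for $K\ll\sqrt n$ in [10, 4]. For $K\gg\sqrt n$, Chin et al. [4] found an efficient algorithm below the KS threshold in sparse graphs. They asked whether the transition then takes place, up to logarithmic factors, at

$$\lambda= q^{1-\log_n(K)}. \tag{1}$$

The main theorem of Carpentier, Giraud and Verzelen [1] is that low-degree polynomials fail below this level, whatever the density. They also give an algorithm that succeeds above it when $q\asymp n^{-\alpha}$ with $\alpha\in(0,1)$ rational.

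### 1.1 Main contributions

**Contribution 1: a one-page proof of the lower bound.** Our main purpose is to reprove Theorem 1 of [1].

**Theorem 1 (Informal).** *Set $\bar q=q(1-q)$, and let $\lambda_c$ satisfy*

$$\sup_{r\ge1}\ \frac{n\lambda_c^{2r}}{K\lambda_c^r+K^2\bar q^{\,r}}=1. \tag{2}$$

*If $\lambda\ll D^{-4}\lambda_c$, polynomials of degree $D$ are asymptotically no better than a constant at estimating whether two given nodes share a community. When $K\ge\sqrt n$, the same holds if $\lambda\ll D^{-4}\bar q^{\,1-\log_n(K)}$.*

The precise statements are Theorem 3 and Corollary 4. They imply both non-asymptotic versions of the theorem in [1], where the loss is $D^{224}$ in place of $D^4$.

**Contribution 2: recovery by a presence test.** We also give a short proof of the matching upper bound, Theorem 2 of [1]. It is independent of the first part.

**Theorem 2 (Informal).** *Let $q\asymp n^{-\alpha}$ with $\alpha\in(0,1)$ rational. If $\lambda$ exceeds (1) by a large enough multiple of $\log^{\alpha}(n)$, then searching for a fixed motif recovers the communities exactly in polynomial time.*

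### 1.2 Proof technique, earlier work, and limitations

Monomials in the observed entries are correlated through the hidden labels. Three methods for handling this are relevant here.

1. Schramm and Wein [9] average the labels out by Jensen's inequality and bound the solution of a triangular recursion. Luo and Gao [7] applied this to the SBM, but their bound does not reach (1) when $K\gg\sqrt n$.
2. Sohn and Wein [10] build a dual certificate in an orthonormal family of functions of the labels and the noise. For the SBM, the certificate is defined recursively over graphs. Its analysis in [10, 4] gives sharp constants for $K\ll\sqrt n$. Fu and Sohn [6] reach the analogue of (1) for a single planted dense subgraph by adding a conditioning argument.
3. The proof in [1, Appendices C–E] follows [2]. It symmetrizes the monomials and centers them component by component. It then shows that their Gram matrix is close to the identity, by summing a correlation bound over all overlaps of two graphs. A recent variant for Gaussian mixtures [3] projects onto functions of the latent variables and proves diagonal dominance.

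We follow the second method, and do not claim its ingredients as new. The certificate, the restriction to connected graphs and the recursive construction come from [10, Proposition 1.3, Lemma 1.4, Section 6.3] and [4]. Our certificate is in substance theirs, written without coordinates as a combination of products of centered edge variables. The factorial bound on the recursion follows [9]. Our two variance bounds (11) are the analogues of two second-moment bounds in [1].

What we add is the estimate (8). It shows that, after rescaling, every entry of the triangular system lies in $[0,1]$, for all $n,K,p,q$. It is proved conditionally on the labels, so the variances cancel without being computed. As a result, the proof needs no symmetrization, automorphism count, overlap enumeration, Gram matrix estimate or conditioning on a good event.

As in [1], a polynomial factor in $D$ is lost, so the exact location of the transition remains open. We bypass the almost orthonormality of the basis of [1], and do not reprove it.

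### 1.3 Organisation and notation

Appendices A and B state the lower and upper bounds. Appendices C and D prove them.

A *graph* $G$ is a set of unordered pairs of elements of $[n]$. We write $|G|$ for its number of edges, $V(G)$ for the set of their endpoints, and $v(G)=|V(G)|$. For an array $(a_{ij})$ we set $a_G=\prod_{\{i,j\}\in G}a_{ij}$, with $a_\emptyset=1$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## Appendix A. Low-degree lower bound

### A.1 Setting

Let $2\le K\le n$ and $0<q<p<1$. The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$, and $X_{ij}=\mathbf 1\{z_i=z_j\}$. Given $z$, the edge indicators $Y^*_{ij}$, $i<j$, are independent Bernoulli variables with means $q+\lambda X_{ij}$. We set $Y_{ij}=Y^*_{ij}-q$.

The quantity to estimate is $x=X_{12}-1/K$. Define

$$\mathrm{Corr}^2_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[x f(Y)]^2}{\mathbb E[f(Y)^2]}.$$

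The least mean squared error of a polynomial of degree at most $D$ is $\mathbb E[x^2]-\mathrm{Corr}^2_{\le D}$, and $\mathbb E[x^2]\ge 1/(2K)$. So these polynomials fail whenever $\mathrm{Corr}^2_{\le D}=o(1/K)$.

### A.2 Statement

**Theorem 3.** *Let $D\ge1$, $q+2\lambda\le1$ and $0<\varepsilon\le 1/(4D^4)$. Assume that*

$$\frac{n}{K^2}\Big(\frac{\lambda^2}{\bar q}\Big)^r\ \wedge\ \frac nK\lambda^r\ \le\ \varepsilon^r\qquad\text{for all }r\in[1,D]. \tag{3}$$

*Then $\mathrm{Corr}^2_{\le D}\le 4D^4\varepsilon/n$.*

**Corollary 4.** *Condition (3) holds in each of the following cases:*

- *(i) $\lambda\le\varepsilon\lambda_c/2$;*
- *(ii) $K\ge\sqrt n$ and $\lambda\le\varepsilon\,\bar q^{\,1-\log_n(K)}$.*

**Proof.** Call $A$ and $B$ the two terms on the left of (3).

(i) At $\lambda=\lambda_c$, Equation (2) gives $1/A+1/B\ge1$, hence $A\wedge B\le2$. Passing from $\lambda_c$ to $\lambda$ multiplies each term by at most $(\varepsilon/2)^r\le\varepsilon^r/2$.

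(ii) Let $\chi=\log_n(K)\in[1/2,1]$. Then

$$(A\wedge B)^{\chi}\le A^{1-\chi}B^{2\chi-1}=(\lambda/\bar q^{\,1-\chi})^r\le\varepsilon^r\le\varepsilon^{r\chi}.\qquad\blacksquare$$

**Remarks.**

- Take $D\ge2$, $c\ge14$ and $\varepsilon=D^{-16c}$. Then (3) is the square of the signal condition in the strongest version of the theorem of [1], stated in its Appendix D. Theorem 3 gives
$$\mathrm{Corr}^2_{\le D}\le \frac4nD^{4-16c}\le\frac4nD^{-15c},$$
which is the conclusion there. The assumption $q\le1/2$ of [1] is not needed.
- With the same $\varepsilon$, Corollary 4(i) gives the version in Appendix A of [1], under the condition $2D^{16c}\lambda\le\lambda_c$. The display there has the factor $2D^{16c}$ on the other side, which is a misprint. Indeed, for $K=2$, $q=1/2$, $\lambda=\lambda_c$ and $n$ large, the polynomial $f=Y_{12}$ already gives $\mathrm{Corr}^2_{\le D}\ge1/(4n)$.

## Appendix B. Community recovery above the threshold

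**Theorem 5.** *For every rational $r>1$ there is a constant $C_r$ with the following property. If*

$$p^r\ \ge\ C_r\,K\Big(q^r\vee\frac{\log n}{n}\Big), \tag{4}$$

*then an algorithm that is given $Y^*$, $p$ and $K$ recovers the communities exactly, with probability at least $1-1/n$, in time $n^{O_r(1)}$.*

When $q\asymp n^{-1/r}$, Condition (4) holds as soon as $\lambda\ge w\,(K\log(n)/n)^{1/r}$ for a large constant $w$. In the normalization $\bar q=n^{-1/r}$, $q\le1/2$ of [1], this reads

$$\lambda\ge w_r\log^{1/r}(n)\,\bar q^{\,1-\log_n(K)},$$

with $w_r$ depending only on $r$. This is the recovery condition that [1] obtains through separate analyses of cliques, paths and blown-up cycles.

## Appendix C. Proof of Theorem 3

Introduce the noise and its conditional variance,

$$W_{ij}=Y_{ij}-\lambda X_{ij},\qquad \sigma^2_{ij}=\mathbb E[W_{ij}^2\mid z]=\begin{cases}p(1-p)&\text{if }z_i=z_j,\\ \bar q&\text{otherwise.}\end{cases}$$

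For a graph $G$, set $\mu_G=\mathbb E[Y_G]=\lambda^{|G|}\mathbb E[X_G]$ and $s_G=\mathbb E[\sigma_G^2]>0$. Given $z$, the $W_{ij}$ are independent and centered. Hence, for all graphs $G$ and $H$,

$$\mathbb E[W_HW_G]=\mathbf 1\{H=G\}\,s_G, \tag{5}$$

$$\mathbb E[W_HY_G]=\mathbf 1\{H\subseteq G\}\,\lambda^{|G|-|H|}\,\mathbb E[\sigma_H^2X_{G\setminus H}]. \tag{6}$$

Let $\mathcal G$ be the set of connected graphs $G$ with $|G|\le D$ and $1,2\in V(G)$. For $G\in\mathcal G$ we have $\mu_G=\lambda^{|G|}K^{1-v(G)}$. The first three steps show that, without any assumption on the parameters,

$$\mathrm{Corr}^2_{\le D}\le\sum_{G\in\mathcal G}|G|^{2|G|}\,\frac{\mu_G^2}{s_G}. \tag{7}$$

**Step 1: a triangular array with entries in $[0,1]$.** For $H\subseteq G$, both in $\mathcal G$, we claim that

$$t_{H,G}:=\frac{\mu_H}{s_H\,\mu_G}\,\mathbb E[W_HY_G]\in[0,1],\qquad t_{G,G}=1. \tag{8}$$

Nonnegativity and $t_{G,G}=1$ follow from (6). For the upper bound, condition on the labels of $V(H)$. This fixes $\sigma_H^2$. As $G$ is connected, each node of $V(G)\setminus V(H)$ is joined to $V(H)$ by a path in $G\setminus H$. The event $X_{G\setminus H}=1$ therefore forces the labels of all these nodes, so its conditional probability is at most $K^{v(H)-v(G)}$. By (6),

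$$\mathbb E[W_HY_G]\le s_H\,\lambda^{|G|-|H|}K^{v(H)-v(G)}=s_H\,\mu_G/\mu_H .$$

**Step 2: the certificate.** Define numbers $c_G$, $G\in\mathcal G$, recursively, and a random variable $U$, by

$$c_G=1-\sum_{H\in\mathcal G,\ H\subsetneq G}t_{H,G}\,c_H,\qquad U=\Big(1-\frac1K\Big)\sum_{H\in\mathcal G}c_H\frac{\mu_H}{s_H}W_H. \tag{9}$$

We check that

$$\mathbb E[UY_G]=\mathbb E[xY_G]\qquad\text{for every graph $G$ with }|G|\le D. \tag{10}$$

The right side equals $\lambda^{|G|}\mathbb E[xX_G]$.

*Case 1: $G\in\mathcal G$.* The left side is $(1-1/K)\mu_G$ by (8) and (9). So is the right side, because $X_G=1$ implies $z_1=z_2$.

*Case 2: no path of $G$ joins $1$ to $2$.* No member of $\mathcal G$ is contained in $G$, so the left side is zero by (6). Given $X_G=1$, the labels $z_1$ and $z_2$ are still independent and uniform, so the right side is zero too.

*Case 3: $G$ has a connected component $G_0\in\mathcal G$, and $G_1=G\setminus G_0$ is nonempty.* A graph $H\in\mathcal G$ is contained in $G$ only if it is contained in $G_0$. For such $H$, the variable $Y_{G_1}$ is independent of $(x,W_H,Y_{G_0})$, as they involve disjoint sets of nodes. Each side of (10) is thus $\mu_{G_1}$ times its value at $G_0$, and Case 1 applies.

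**Step 3: the norm of the certificate.** Each $Y_{ij}$ takes two values, so any $f(Y)$ with $\deg f\le D$ is a linear combination of the $Y_G$ with $|G|\le D$. By (10), $\mathbb E[xf(Y)]=\mathbb E[Uf(Y)]$. The Cauchy–Schwarz inequality and (5) give

$$\mathrm{Corr}^2_{\le D}\le\mathbb E[U^2]\le\sum_{G\in\mathcal G}c_G^2\,\frac{\mu_G^2}{s_G}.$$

Moreover $|c_G|\le e^e$, where $e=|G|$. This follows by induction on $e$ from (8) and (9):

$$|c_G|\le1+\sum_{j=1}^{e-1}\binom ej j^j\le1+\sum_{j=1}^{e-1}\binom ej(e-1)^j\le e^e .$$

This proves (7).

**Step 4: summing over graphs.** The assumption $q+2\lambda\le1$ gives $1-p\ge(1-q)/2$, so $p(1-p)\ge\bar q/2$. It also gives $p\wedge(1-p)\ge\lambda$, so $p(1-p)\ge\lambda/2$.

Let $G\in\mathcal G$ have $e$ edges and $v$ nodes. Bounding $\sigma^2_G$ from below, first everywhere and then on the event $X_G=1$, we get

$$s_G\ge(\bar q/2)^e\qquad\text{and}\qquad s_G\ge(\lambda/2)^eK^{1-v}. \tag{11}$$

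Since $G$ is connected, $r=e/(v-1)$ lies in $[1,D]$. By (11) and (3),

$$n^{v-1}\frac{\mu_G^2}{s_G}\le2^e\left[\frac{n}{K^2}\Big(\frac{\lambda^2}{\bar q}\Big)^r\wedge\frac nK\lambda^r\right]^{v-1}\le(2\varepsilon)^e .$$

Given $e$, the number $v$ takes one of the $e$ values $2,\dots,e+1$, and $\binom v2\le e^2$. Given $e$ and $v$, there are therefore at most $n^{v-2}e^{2e}/e!$ graphs in $\mathcal G$. Inserting this in (7), and using $2D^4\varepsilon\le1/2$,

$$\mathrm{Corr}^2_{\le D}\le\frac1n\sum_{e=1}^D\frac{e}{e!}\,e^{4e}(2\varepsilon)^e\le\frac1n\sum_{e\ge1}(2D^4\varepsilon)^e\le\frac{4D^4\varepsilon}{n}.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 5

We keep three ideas from [1]: the balance required of the motif, its evenly spread edges to two roots, and amplification over disjoint sets of nodes. The balance condition is a rooted form of the strong balance of [8]. Detecting a dense part through small rooted subgraphs goes back to [11]. We replace the blown-up cycle of [1] by a power of a cycle, and its centered counts by a presence test.

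### D.1 The motif

Write $r=\gamma+a$, with $\gamma\ge1$ an integer and $a\in(0,1]$. Fix an integer $m$ such that $am$ is an integer and $am\ge2\gamma r$. In particular $m>2\gamma$ and $am>2$.

The motif $M$ has a set $R=\{\rho_1,\rho_2\}$ of two roots, and $m$ free nodes indexed by $\mathbb Z/m\mathbb Z$. Each free node $u$ is joined to $u+1,\dots,u+\gamma$, and we say that $u$ *owns* these edges. Exactly $am$ free nodes satisfy $\lfloor au\rfloor-\lfloor a(u-1)\rfloor=1$. Join one of them to $\rho_1$ and the others to $\rho_2$. Then $M$ is connected and has $rm$ edges. Let $e(S)$ be the number of its edges inside a set $S$ of nodes.

**Lemma 6.** *Every nonempty set $S$ of free nodes satisfies $e(S)\le r(|S|-1)$ and $e(S\cup R)\le r|S|$.*

**Proof.** If some node of $S$ owns no edge inside $S$, then $e(S)\le\gamma(|S|-1)$. Otherwise, cyclically consecutive elements of $S$ are at most $\gamma$ apart. Then $a|S|\ge am/\gamma\ge r$, and $e(S)\le\gamma|S|\le r(|S|-1)$.

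The second bound is an equality when $|S|=m$. Otherwise, split $S$ into maximal arcs of consecutive nodes. An arc of $k$ nodes owns at most $\gamma k-1$ edges inside $S$, since the successor of its last node is not in $S$. By telescoping, it sends at most $ak+1$ edges to $R$. Summing over the arcs gives the bound. $\blacksquare$

### D.2 The test

Set $N=\lceil4mK/p^r\rceil$, $\nu=Np^r/K\in[4m,5m]$ and $\theta=(p^r/K)^m$. Fix two nodes $i\ne j$. For each free node $u$, fix a set $B_u\subseteq[n]\setminus\{i,j\}$ of size $N$, these sets being disjoint.

A *placement* is a map $\pi$ with $\pi(\rho_1)=i$, $\pi(\rho_2)=j$ and $\pi(u)\in B_u$ for each free node $u$. It is *present* if it sends every edge of $M$ to an observed edge. The test answers "$z_i=z_j$" when some placement is present.

**Lemma 7.** *Under (4) with $C_r$ large enough, the test is correct with probability at least $3/4$, conditionally on any value of $(z_i,z_j)$.*

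**Proof.** All probabilities are conditional on $(z_i,z_j)$.

*Case $z_i=z_j$.* Let $I_\pi$ indicate that $\pi$ is present and that its whole image has label $z_i$. Let $Z=\sum_\pi I_\pi$, so that $\mathbb E[Z]=N^m\theta$. At most $N^{2m-|S|}$ pairs $(\pi,\pi')$ agree on exactly the set $S$ of free nodes. For such a pair, Lemma 6 gives

$$\mathbb E[I_\pi I_{\pi'}]=\theta^2K^{|S|}p^{-e(S\cup R)}\le\theta^2(K/p^r)^{|S|}.$$

Summing over $S$ yields $\mathbb E[Z^2]\le(1+1/\nu)^m\,\mathbb E[Z]^2$. Therefore

$$\mathbb P[Z>0]\ge\mathbb E[Z]^2/\mathbb E[Z^2]\ge\exp(-1/4)\ge3/4 .$$

*Case $z_i\ne z_j$.* Fix $\pi$. The labels of its image partition the nodes of $M$ into two classes containing a root and $\ell\ge0$ other classes. There are at most $(m+2)^m$ such partitions in all, and each has probability at most $K^{\ell-m}$.

By Lemma 6, at most $r(m-\ell)$ edges lie inside classes. The number $k$ of edges between classes is thus at least $r\ell$. Also $k\ge1$, because $M$ is connected. Put $\delta=K^{1/r}q/p$, so that $\delta\le C_r^{-1/r}\le1$ by (4). The probability that a given partition occurs and $\pi$ is present is at most

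$$K^{\ell-m}p^{rm}(q/p)^k\le\theta\delta^k\le\theta\delta .$$

By a union bound, the test errs with probability at most $(m+2)^mN^m\theta\delta\le(5m(m+2))^m\delta$. This is at most $1/4$ for $C_r$ large. $\blacksquare$

### D.3 Conclusion

For each pair $\{i,j\}$, run the test $\Lambda=\lceil24\log n\rceil$ times, with all the sets $B_u$ disjoint, and take the majority answer. There are enough nodes, because (4) gives $\Lambda mN\le130m^2n/C_r$ and $n\ge C_r$, so that $\Lambda mN\le n-2$ for $C_r$ large.

Given $(z_i,z_j)$, the runs use disjoint sets of labels and of pairs, so they are independent. By Lemma 7 and Hoeffding's inequality, the majority is wrong or tied with probability at most $\exp(-\Lambda/8)\le n^{-3}$. Hence all pairs are classified correctly with probability at least $1-1/n$, and this determines the communities. The running time is $O_r(n^2\Lambda N^m)=O_r(n^{m+2})$. $\blacksquare$
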